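# The Cost of Replacing Interval Quasimetric Embeddings with Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval Quasimetric Embedding (IQE) measures the distance between two latents by the size of a union of $l$ intervals. Most competing quasimetric heads apply an asymmetric norm to the difference of the latents. We ask how many latent dimensions such a norm needs to imitate one IQE component, with any encoder. The answer is $l^{\Theta(\log l)}$. This many dimensions suffice for distortion $1+\epsilon$, and are necessary even for distortion $l^{1-\epsilon}$. In polynomial dimension, no norm does much better than adding up the interval lengths. For latents of bounded precision, the cost falls to $kl^2$ for $k$ components, up to logarithmic factors, compared with the $kl$ dimensions that IQE uses.

**Keywords:** Quasimetrics, Asymmetric Norms, Representation Geometry, Latent Dimension, Approximate Rank

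## 1. Introduction

Travellers going the same way can share a ride. The cost of moving a group therefore depends on where its members are, as well as on how far each must go. A norm, which sees only displacements, cannot express this directly.

Interval Quasimetric Embedding (IQE; Wang and Isola, 2022b) builds this sharing into a latent distance. Each coordinate travels along an interval, and overlapping parts are paid for once. IQE has since been used to model goal-reaching costs in reinforcement learning (Wang et al., 2023). Its main alternatives, Deep Norm and Wide Norm (Pitis et al., 2020) and the Metric Residual Network (MRN; Liu et al., 2022), are built on norms.

Existing theory does not tell these designs apart. They are all universal, and the universality proof for IQE-maxmean uses one interval per component, in which case IQE is itself a norm. Does the union add anything that a better encoder and a somewhat wider norm could not provide?

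In this paper, we show that it does, and measure how much. Section 2 formalizes the question. Section 3 gives the answer for real-valued latents and for latents of bounded precision. To our knowledge, these are the first separations between IQE and arbitrary norm heads.

## 2. Simulating Latent Quasimetrics with Norms

An IQE component of size $l$ is the quasimetric
$$d(u,v)=\Big|\bigcup_{j=1}^l\,[u_j,v_j)\Big|,\qquad u,v\in\mathbb R^l,$$
where $[a,b)$ is empty if $b\le a$. We picture the coordinates as *tokens* on a line. Moving left is free, and tokens at the same position can move right together for one fare. IQE-sum adds $k$ components. IQE-maxmean takes a convex combination of their maximum and their mean.

**Definition 1 (Simulation).** A *norm head* on $\mathbb R^N$ is a subadditive, positively homogeneous function $\|\cdot|:\mathbb R^N\to[0,\infty)$. It *simulates* a quasimetric space $(X,d)$ with distortion $D$ if some map $F:X\to\mathbb R^N$ satisfies
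$$d(u,v)\le\|F(v)-F(u)|\le D\,d(u,v)\qquad\text{for all }u,v\in X.$$
Let $N_D(X)$ be the least $N$ for which this is possible.

Both the encoder $F$ and the norm are unrestricted. The simplest simulation of a component adds up the interval lengths, $\sum_j(v_j-u_j)^+$. It has dimension $l$ and distortion $l$. Table 1 shows what it costs to do better.

| Latents | IQE dimension | Norm dimension needed | Norm dimension sufficient |
|---|---|---|---|
| $[0,1]^l$ | $l$ | $l^{\Omega(\log l)}$, even at distortion $l^{1-\epsilon}$ | $l^{O(\log l)}$, at distortion $1+\epsilon$ |
| $\{0,\dots,2l\}^{k\times l}$ | $kl$ | $\Omega(kl^2)$, at constant distortion | $2kl^2$, exactly |
| $\{0,\dots,\Delta\}^{k\times l}$, $\Delta\ge2l$ | $kl$ | $\Omega(kl^2)$, at constant distortion | $O(kl^2\log^2\Delta)$, at distortion $1+\epsilon$ |

*Table 1: The cost of simulating IQE-sum with a norm head, for fixed $\epsilon\in(0,1)$.*

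## 3. Intervals Versus Norms

A norm is a maximum of linear functionals. A simulation therefore amounts to a low-dimensional space of functions that contains, for each pair $(u,v)$, a *witness*. This is a function that grows by $d(u,v)$ from $u$ to $v$, and by at most $Dd$ on every pair. Appendix A makes this precise. Appendix B contains the full proofs.

### 3.1 Theoretical Results on Real-Valued Latents

**Theorem 2 (Lower Bound).** For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all sufficiently large $l$ and all $D\le l^{1-\epsilon}$,
$$N_D([0,1]^l)\ge l^{\,c_\epsilon\log l}.$$

*Proof (Sketch).* Let a set $J$ of tokens step right while all the others jump far to the left. A witness must charge the tokens of $J$ separately, wherever the other tokens are. Yet it may charge only once for tokens that coincide. Ramsey's theorem lets us assume that these charges depend only on the order of the tokens. Averaging over $J$ turns low dimension into low polynomial degree. A branching construction then shows that the degree must be $\Omega(\log l)$. ∎

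**Theorem 3 (Upper Bound).** For every $l\ge2$ and $\epsilon\in(0,1)$,
$$N_{1+\epsilon}(\mathbb R^l)\le l^{\,2\log_2 l}\,(l/\epsilon)^{O(1)}.$$

*Proof (Sketch).* Group the moving tokens into well-separated clusters. Within a cluster, hashing decides which token pays for each part of the line, and polynomial dimension suffices. To keep different clusters from charging for the same place, each cluster checks its position against $\lceil\log_2l\rceil$ separators in a search tree. Listing the possible checks accounts for the quasi-polynomial factor. ∎

Both bounds extend to IQE-sum and IQE-maxmean. For the lower bound, freeze all components but one. For the upper bound, simulate each component separately, which multiplies the dimension by $k$.

**Relation with Deep Norm, Wide Norm and PQE.** Concave activations stop Deep Norm and Wide Norm from being homogeneous. The PQE-LH head (Wang and Isola, 2022a) is not homogeneous either. These heads still depend only on the difference of two latents, and that is enough.

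**Theorem 4 (Translation-Invariant Heads).** Let $\omega:\mathbb R^N\to[0,\infty)$ be continuous and subadditive, with $\omega(0)=0$. If a Lipschitz encoder $F:[0,1]^l\to\mathbb R^N$ satisfies $d(u,v)\le\omega(F(v)-F(u))\le D\,d(u,v)$ for all $u,v$, then $N\ge N_D([0,1]^l)$.

**Relation with MRN.** With its symmetric term unsquared, MRN is a norm head on the outputs of its two projections. Our lower bounds apply to their total dimension.

### 3.2 Theoretical Results on Bounded Precision

Theorem 2 relies on extremely fine latents. At ordinary precision the separation is smaller, but it remains a factor of $l$.

**Theorem 5 (Bounded Precision).** Let $X=\{0,\dots,\Delta\}^{k\times l}$ carry IQE-sum, with $\Delta\ge2l$. For all $D\ge1$ and $\epsilon\in(0,1)$,
$$N_D(X)\ge\frac{kl^2}{24D^2},\qquad N_1(X)\le kl\Delta,\qquad N_{1+\epsilon}(X)=O\big(kl^2\epsilon^{-3}\log^2(\Delta/\epsilon)\big).$$

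*Proof (Sketch).* A convoy of $l$ adjacent tokens can advance $l$ places for fewer than $2l$ fares, although this takes $l^2$ single steps. A witness never decreases on such steps, so it is almost flat on most of them. A Poincaré inequality on the cube converts this into the lower bound. The upper bounds use a unary code and a hashed version of it. ∎

**Relation with the choice of $k$ and $l$.** Wang and Isola (2022b) observed that, at fixed $kl$, larger components generally give lower test error. By Theorem 5, at fixed $kl$ the dimension of an equally expressive norm head grows linearly with $l$. This agrees with their observation, although it says nothing about training.

## 4. Related Works

**Expressivity of Latent Quasimetrics.** The closest work is that of Wang and Isola (2022b), who prove universal approximation for IQE-maxmean, Deep Norm and Wide Norm, building on Pitis et al. (2020) and Liu et al. (2022). Their distortion bound for IQE-sum uses combinations of quasipartitions, studied by Mémoli et al. (2018). These results let the dimension grow with the data and do not compare heads. Gokhale et al. (2026) bound the dimension of inner-product embeddings of reachability.

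**Dimension Lower Bounds for Normed Spaces.** Bounds that hold for every norm come from counting (Matoušek, 1996) and from spectral gaps (Naor, 2017). Recently, a doubling subset of Hilbert space was shown to embed in no finite-dimensional normed space (OpenAI, 2026). These results concern symmetric distances. Ours concern one piecewise linear quasimetric and rest on its asymmetry.

**Borrowed Techniques.** Lemma 9 adapts the pattern matrix method of Sherstov (2011) and the block composition method of Shi and Zhu (2009). Lemma 10 uses polynomial symmetrization as in Nisan and Szegedy (1994). Stabilizing vectors by Ramsey's theorem follows Brunel and Sucheston (1974), and the cube argument in Theorem 5 follows Enflo (1969). The upper bounds use the usual random construction of lossless expanders, and reuse coordinates across scales as in Assouad (1983).

## 5. Discussion

One IQE component of size $l$ is worth $l^{\Theta(\log l)}$ norm dimensions in principle, and about $l^2$ at bounded precision. These statements concern latent dimension only. They do not show that natural tasks need the extra capacity, or that IQE can cheaply imitate every norm. It remains open how the cost passes from one regime to the other as the precision grows, and what it is for the symmetrized distance $d(u,v)+d(v,u)$.

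## References

- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- A. Brunel and L. Sucheston. On B-convex Banach spaces. *Math. Systems Theory*, 1974.
- P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 1969.
- P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang and H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.
- B. Liu, Y. Feng, Q. Liu and P. Stone. Metric residual networks for sample efficient goal-conditioned reinforcement learning. arXiv:2208.08133, 2022.
- J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.*, 1996.
- F. Mémoli, A. Sidiropoulos and V. Sridhar. Quasimetric embeddings and their applications. *Algorithmica*, 2018.
- A. Naor. A spectral gap precludes low-dimensional embeddings. *SoCG*, 2017.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
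- OpenAI. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, 2026.
- S. Pitis, H. Chan, K. Jamali and J. Ba. An inductive bias for distances: neural nets that respect the triangle inequality. *ICLR*, 2020.
- A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- Y. Shi and Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Inf. Comput.*, 2009.
- T. Wang and P. Isola. On the learning and learnability of quasimetrics. *ICLR*, 2022a.
- T. Wang and P. Isola. Improved representation of asymmetrical distances with interval quasimetric embeddings. arXiv:2211.15120, 2022b.
- T. Wang, A. Torralba, P. Isola and A. Zhang. Optimal goal-reaching reinforcement learning via quasimetric learning. *ICML*, 2023.

## Appendix A. Deriving Witnesses From Norms

Call $\phi:X\to\mathbb R$ *$L$-admissible* if $\phi(v)-\phi(u)\le L\,d(u,v)$ for all $u,v$. For IQE, admissible functions are Lipschitz and nondecreasing in every token. Fix a base point $o\in X$. In a finite-dimensional space of functions vanishing at $o$, the $L$-admissible members form a closed set. This set is pointwise bounded, and hence compact.

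**Lemma 6.**

1. Suppose $N_D(X)\le N$. Then there is a space $\mathcal F$ of dimension at most $N$, spanned by $D$-admissible functions vanishing at $o$, in which every pair $(u,v)$ has a *witness*: a $D$-admissible $\phi$ with $\phi(v)-\phi(u)\ge d(u,v)$.
2. Let $\beta>0$. Suppose that, for every pair, the supremum of $\phi(v)-\phi(u)$ over the $L$-admissible members of a fixed $N$-dimensional function space is at least $\beta d(u,v)$. Then $N_{L/\beta}(X)\le N$.

*Proof.* For (1), take the span of the functions $\lambda\circ F-\lambda(F(o))$, where $\lambda$ is linear and $\lambda\le\|\cdot|$. By Hahn–Banach, some such $\lambda$ attains $\|F(v)-F(u)|$.

For (2), subtract from each function its value at $o$. Let $F(w)$ be evaluation at $w$, an element of the dual space. Set $\|g|=\beta^{-1}\max g(\phi)$, the maximum being over the $L$-admissible members. ∎

A *move* is a path $\delta\mapsto w+\delta\mathbf 1_B$, where all tokens in the nonempty block $B$ share one position in $w$. Along a move, an $L$-admissible function has derivative in $[0,L]$ almost everywhere. The converse also holds.

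**Lemma 7.** A Lipschitz function on $\mathbb R^l$ or $[0,1]^l$ whose derivative along every move lies almost everywhere in $[0,L]$ is $L$-admissible.

*Proof.* Single-token moves show that $\phi$ is nondecreasing. So we may replace $v$ by the coordinatewise maximum of $u$ and $v$. The path $t\mapsto(\operatorname{median}(u_j,t,v_j))_j$ then runs from $u$ to $v$. It consists of finitely many moves and pauses, and the moves have total duration $d(u,v)$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 2

**Lemma 8 (From a Simulation to a Matrix).** Suppose $N_D([0,1]^l)\le N$. Then there are numbers $a_J(y,j)$, defined for nonempty $J\subseteq[l]$, $y\in\{-,0,+\}^l$ and $j$ with $y_j=0$, such that:

- **(a)** The matrix with rows $J$ and columns $(y,j)$ has rank at most $N$.
- **(b)** $a_J(y,j)\ge0$ and $\sum_{j:y_j=0}a_J(y,j)\le D$.
- **(c)** There are numbers $\alpha_{J,j}$ with $\sum_{j\in J}\alpha_{J,j}\ge|J|/2$ such that $a_J(y,j)\ge\alpha_{J,j}$ whenever $j\in J$ and $y_i=\operatorname{sign}(i-j)$ for all $i\in J$.

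*Proof.* Take $\mathcal F$ from Lemma 6, and let $\mathcal A$ be its set of $D$-admissible members. Give the dual space the norm $\max_{\phi\in\mathcal A}|g(\phi)|$. Partition the dual ball of radius $D$ into finitely many cells of diameter at most $1/4$. Write $(x_J,z)$ for the point equal to $x$ on $J$ and to $z$ elsewhere.

*Generic positions.* Choose a finite set $P\subset(0,1)$, large enough for the application of Ramsey's theorem below. The size required depends only on $l$ and the number of cells. Apply Rademacher's theorem to a basis of $\mathcal F$. For almost every choice of $P$, every function $x_J\mapsto\phi(x_J,0)$, with $\phi\in\mathcal F$ and $J\subseteq[l]$, is differentiable at all points of $P^J$ with distinct coordinates. Fix such a $P$.

Since $\mathcal A$ is bounded in a finite-dimensional space, difference quotients at these points converge uniformly over $\mathcal A$. Choose $0<\delta<1-\max P$ so that all forward quotients with step $\delta$ are within $1/4$ of the corresponding partial derivatives.

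*Ramsey's theorem.* Let $p=(p_1<\dots<p_{2l+1})$ be a tuple from $P$. Define $w(y,p)$ by placing token $i$ at $p_i$, $p_{l+1}$ or $p_{l+1+i}$, according as $y_i$ is $-$, $0$ or $+$. Obtain $w^{<j}$ from it by adding $\delta$ to each token $i<j$ with $y_i=0$. For $y_j=0$, put
$$g_{y,j,p}(\phi)=\frac{\phi(w^{<j}+\delta e_j)-\phi(w^{<j})}{\delta}.$$
For $\phi\in\mathcal A$ these numbers are nonnegative. Their sum over $j$ telescopes to the difference quotient along a single move, so it is at most $D$.

Colour $p$ by the list of cells containing the functionals $g_{y,j,p}$, for all $y$ and $j$. Ramsey's theorem gives $P'\subseteq P$ of size $l^2+2l$ whose tuples all have the same colour. Fix one such tuple $p^*$. We will set $a_J(y,j)=g_{y,j,p^*}(\phi_J)$ for suitable $\phi_J\in\mathcal A$, which gives (a) and (b).

*The witnesses.* Pick $u_1<\dots<u_l$ in $P'$, with $l$ further points of $P'$ in each gap and at each end. For small $\eta>0$, the distance from $(u_J,1)$ to $(u_J+\eta\mathbf 1,0)$ is $\eta|J|$. A witness $\phi_\eta\in\mathcal A$ for this pair satisfies
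$$\phi_\eta(u_J+\eta\mathbf 1,0)\ge\phi_\eta(u_J,1)+\eta|J|\ge\phi_\eta(u_J,0)+\eta|J|.$$
Let $\phi_J$ be a limit point as $\eta\to0$. The first inequality gives $\phi_J(u_J,0)\ge\phi_J(u_J,1)$. By monotonicity, $\phi_J(u_J,z)$ does not depend on $z$. Comparing the outer terms gives $\sum_{j\in J}\partial_j\phi_J(u_J,0)\ge|J|$.

For every $z$ and every $j\in J$, monotonicity now yields
$$\phi_J(u_J+\delta e_j,z)-\phi_J(u_J,z)\ge\phi_J(u_J+\delta e_j,0)-\phi_J(u_J,0)\ge\delta\big(\partial_j\phi_J(u_J,0)-\tfrac14\big).$$

The spare points let us choose a tuple $p$ in $P'$ with $p_i=u_i$ for $i<j$, with $p_{l+1}=u_j$, and with $p_{l+1+i}=u_i$ for $i>j$. If $y$ is as in (c), then $w^{<j}$ agrees with $u$ on $J$. Hence $g_{y,j,p}(\phi_J)\ge\partial_j\phi_J(u_J,0)-1/4$. Replacing $p$ by $p^*$ loses at most another $1/4$. So (c) holds with $\alpha_{J,j}=\partial_j\phi_J(u_J,0)-1/2$. ∎

Say that a function has *degree at most $t$* if it is a sum of functions that each depend on at most $t$ coordinates. For $s\in[n]$, define $z^s\in\{-,0,+\}^n$ by $z^s_r=\operatorname{sign}(r-s)$.

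**Lemma 9 (From Rank to Degree).** Let $K$ be a positive multiple of $3$, let $nK\le l$, and suppose $N_D([0,1]^l)\le N$. Then there are functions $b_s\ge0$ on $\{z\in\{-,0,+\}^n:z_s=0\}$, for $s\in[n]$, such that
$$\sum_{s:z_s=0}b_s(z)\le D\quad\text{for all }z,\qquad\qquad\sum_s b_s(z^s)\ge\frac n2.\tag{1}$$
For every integer $t\ge0$, each $b_s$ is uniformly within
$$\eta=D\sqrt N\,\Big(\frac2{K-1}\Big)^{(t+1)/2}$$
of a function of degree at most $t$.

*Proof.* By freezing surplus tokens, assume $l=nK$. Index the tokens by $[n]\times[K]$ in lexicographic order. For $x\in[K]^n$, let $J(x)=\{(s,x_s):s\in[n]\}$. Let $Y$ be the set of words in $\{-,0,+\}^K$ that use each symbol $K/3$ times.

Given $z$, draw $x$ uniformly. Then draw each $y_r\in Y$ independently and uniformly subject to $y_r(x_r)=z_r$. Define
$$b_s(z)=\mathbb E\,a_{J(x)}\big(y,(s,x_s)\big).$$
Averaging (b) and (c) gives nonnegativity and (1).

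Now fix $s$ and condition on $(x_s,y_s)$, whose law does not depend on $z$. The quantity being averaged becomes a matrix $\mathsf M$, with rows $(x_r)_{r\ne s}$ and columns $(y_r)_{r\ne s}$. It has rank at most $N$ and entries in $[0,D]$. We view matrices as integral operators for the uniform probability measures. Then $\mathsf M$ has Hilbert–Schmidt norm at most $D$, and so trace norm at most $D\sqrt N$.

Relative to the uniform measure on $[K]\times Y$, the pair $(x_r,y_r)$ has density $1+\kappa_{z_r}(x_r,y_r)$, where
$$\kappa_\sigma(c,y)=3\cdot\mathbf 1[y(c)=\sigma]-1.$$
This kernel has zero row and column means. The expectation $\mathbb E_y\kappa_\sigma(c,y)\kappa_\sigma(c',y)$ equals $2$ if $c=c'$. By symmetry and the zero means, it equals $-2/(K-1)$ otherwise. The squared operator norm of $\kappa_\sigma$ is therefore $\frac1K\big(2+\frac2{K-1}\big)=\frac2{K-1}$.

Expand the joint density as $\sum_I\kappa_I$, where $\kappa_I=\prod_{r\in I}\kappa_{z_r}(x_r,y_r)$ and $I\subseteq[n]\setminus\{s\}$. The terms with $|I|\le t$ contribute a function of degree at most $t$ in $z$.

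On both the row and the column side, $\kappa_I$ lives on the functions that depend only on the coordinates in $I$ and have mean zero in each of them. These subspaces are orthogonal for different $I$. Hence $\sum_{|I|>t}\kappa_I$ has operator norm at most $(2/(K-1))^{(t+1)/2}$. Its pairing with $\mathsf M$ is at most $\eta$ in absolute value. Averaging over $(x_s,y_s)$ finishes the proof. ∎

**Lemma 10 (The Degree Is Large).** Let $n=2^S$ and $0<\pi<1$. Suppose functions $b_s\ge0$ satisfy (1), and each is uniformly within $\eta$ of a function of degree at most $t$. Then
$$\frac12\le\Big(\frac8{1-\pi}\Big)^t\Big(\frac D{(2\pi)^S}+2\eta\Big).$$

*Proof.* Define random words $Z_i$ of length $2^i$, starting from the one-letter word $Z_0=0$. The word $Z_{i+1}$ is

- two independent copies of $Z_i$, with probability $\pi$;
- a copy of $Z_i$ followed by $2^i$ plus signs, with probability $(1-\pi)/2$;
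- $2^i$ minus signs followed by a copy of $Z_i$, with probability $(1-\pi)/2$.

Put $\rho=(1+\pi)/2$ and $\theta=\pi/\rho$. Each position $s$ of $Z_S$ is zero with probability $\rho^S$. The other positions split into the $S$ dyadic blocks that are siblings of the dyadic blocks containing $s$. Conditionally on position $s$ being zero, these blocks are independent. The block of length $2^i$ is a fresh copy of $Z_i$ with probability $\theta$, and otherwise it is copied from $z^s$.

Let $\mu_{s,\xi}$ be the same conditional law with this last probability $\theta$ replaced by $\xi\in[0,1]$. The laws of the fresh copies are left unchanged. Set
$$Q(\xi)=\sum_s\mathbb E_{\mu_{s,\xi}}b_s.$$
By (1), $Q(0)\ge n/2$ and $\rho^SQ(\theta)\le D$. For $\xi\in[\theta,1]$, comparing mixture weights block by block gives $\mu_{s,\xi}\le\theta^{-S}\mu_{s,\theta}$. Since $b_s\ge0$ and $\theta\rho=\pi$,
$$0\le Q(\xi)\le D\pi^{-S}\qquad\text{on }[\theta,1].$$

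A function of $t$ coordinates involves at most $t$ blocks. So $Q$ is uniformly within $n\eta$ of a polynomial of degree at most $t$. By Chebyshev's extremal inequality, a polynomial of degree at most $t$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^t$ at $|x|\ge1$. Rescaled to $[\theta,1]$ and evaluated at $0$, this gives a factor of at most $(4/(1-\theta))^t\le(8/(1-\pi))^t$. Therefore
$$\frac n2-n\eta\le\Big(\frac8{1-\pi}\Big)^t\big(D\pi^{-S}+n\eta\big).$$
Divide by $n=2^S$ and rearrange. ∎

**Choice of parameters.** Let $K=3\lceil l^{\epsilon/4}\rceil$, so that $(K-1)/2\ge l^{\epsilon/4}$. Let $n=2^S$ be the largest power of two with $nK\le l$, and let $\pi=2^{-\epsilon/4}$. Then $n\ge l^{1-\epsilon/4}/12$ and
$$(2\pi)^S=n^{1-\epsilon/4}\ge l^{1-\epsilon/2}/12.$$
Let $t$ be the largest integer with $(8/(1-\pi))^t\le l^{\epsilon/4}$. Since $1-\pi\ge\epsilon/8$, we have $t+1\ge\frac{\epsilon\log l}{4\log(64/\epsilon)}$.

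Lemmas 9 and 10 give $\frac12\le12l^{-\epsilon/4}+2l^{\epsilon/4}\eta$. For large $l$, this forces $\eta\ge l^{-\epsilon/4}/8$. On the other hand, $\eta\le l^{1-\epsilon}\sqrt N\,l^{-\epsilon(t+1)/8}$. Hence
$$N\ge\tfrac1{64}\,l^{\,\epsilon(t+1)/4-2},$$
and any $c_\epsilon<\epsilon^2/(16\log(64/\epsilon))$ works. ∎

### B.2 Proof of Theorem 3

Throughout, $0<\epsilon\le1/4$. We obtain distortion $1+O(\epsilon)$ and rescale $\epsilon$ at the end. For a set $C$ of tokens with $u_j<v_j$, write
$$r_C=\Big|\bigcup_{j\in C}[u_j,v_j)\Big|,\qquad H_C=\max_{j\in C}v_j-\min_{j\in C}u_j.$$

**Lemma 11 (Hashing).** Let $W\ge1$ be an integer, $M=\lceil24l/\epsilon^2\rceil$ and $R=\lceil(W+2)/\epsilon\rceil$. There is a list of $R$ maps $h:\mathbb Z\to[M]$ with the following property. Suppose $\epsilon r_C/(4l)\le\lambda\le\epsilon r_C/(2l)$ and $H_C\le2^W\lambda$. Then, for some listed $h$ and some $\tau:[M]\to C$, the assignment $j(t)=\tau(h(\lfloor t/\lambda\rfloor))$ satisfies
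$$\big|\{t:u_{j(t)}\le t<v_{j(t)}\}\big|\ge(1-2\epsilon)r_C.$$

*Proof.* Let the maps be independent random colourings of the residues modulo $2^W$. Fix a set of $m\le4l/\epsilon$ residues and put $s=\lceil\epsilon m\rceil$. One map uses fewer than $(1-\epsilon)m$ colours on this set with probability at most
$$\binom ms\Big(\frac mM\Big)^s\le\Big(\frac{em}{\epsilon M}\Big)^s\le2^{-\epsilon m}.$$
All maps do so with probability at most $2^{-(W+2)m}$. There are at most $2^{Wm}$ such sets, and $\sum_{m\ge1}4^{-m}<1$. So some list contains a good map for every set.

Consider the cells $[i\lambda,(i+1)\lambda)$ that lie inside some interval $[u_j,v_j)$ with $j\in C$. There are at most $4l/\epsilon$ of them, and their indices are distinct modulo $2^W$. Their total length is at least $r_C-2l\lambda\ge(1-\epsilon)r_C$. Take a good map and keep one cell of each colour used. Let $\tau$ send that colour to a token whose interval contains the cell, and define $\tau$ arbitrarily on unused colours. ∎

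**Lemma 12 (One Cluster).** For $\Lambda\ge2$, there is a space $\mathcal G$ of functions on $\mathbb R^l$, of dimension $(l\log_2\Lambda/\epsilon)^{O(1)}$, with the following property. Whenever $H_C\le\Lambda r_C$, some $(1+2\epsilon)$-admissible $\psi\in\mathcal G$ depends only on the tokens in $C$ and satisfies $\psi(v)-\psi(u)\ge(1-2\epsilon)r_C$.

*Proof.* Include the coordinate functions in $\mathcal G$. They suffice if some token of $C$ moves by at least $(1-\epsilon)r_C$, so assume that none does. Let $a\in C$ minimize $u_j$, let $b\in C$ maximize $v_j$, and put $\gamma(w)=w_b-w_a$. Then $\gamma(u)=H_C-(v_b-u_b)$ and $\gamma(v)=H_C-(v_a-u_a)$ both lie in $[\epsilon H_C,H_C]$.

Apply Lemma 11 with $W=\lceil\log_2(4l\Lambda/\epsilon)\rceil$ and with $\lambda=2^s$ a power of two. For $\sigma\in\mathbb Z$, put $j_\sigma(t)=\tau(h(\lfloor t/2^\sigma\rfloor))$ and
$$\Psi_\sigma(w)=\big|\{t:w_a\le t<\min(w_b,w_{j_\sigma(t)})\}\big|.$$
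Thus $0\le\Psi_\sigma\le\gamma^+$. Increments of $w_a+\Psi_\sigma(w)$ are integrals over $t$ of increments of the indicator
$$\mathbf 1\big[t<\max(w_a,\min(w_b,w_{j_\sigma(t)}))\big].$$
This indicator can increase only if some token crosses $t$ to the right. So $w_a+\Psi_\sigma$ is $1$-admissible.

For $\sigma=s$ and our pair $(u,v)$, the indicator never decreases. By the choice of $a$ and $b$, it increases whenever $u_{j_s(t)}\le t<v_{j_s(t)}$. So $w_a+\Psi_s$ gains at least $(1-2\epsilon)r_C$.

We now combine infinitely many scales into one function. Put $m=\lceil2/\epsilon\rceil$ and $g=\lceil\log_2(H_C/\lambda)\rceil\in\{0,\dots,W\}$. Let $\chi$ be the trapezoid equal to $1$ on $[-m,m]$ and to $0$ outside $(-2m,2m)$. Define
$$\psi(w)=w_a+\epsilon(w_a+w_b)+\sum_{\sigma\equiv s\ (\mathrm{mod}\ 4m)}\chi\big(\log_2\gamma(w)-\sigma-g\big)\,\Psi_\sigma(w),$$
with the sum taken to be zero when $\gamma(w)\le0$. At most one cutoff is nonzero at each point. At both $u$ and $v$, the cutoff with $\sigma=s$ equals $1$. So $\psi$ has the required gain.

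Since $\Psi_\sigma\le\gamma^+$, the function $\psi$ is Lipschitz. Along a move with block $B$, its derivative has three parts:

- a convex combination of the derivatives of $w_a$ and $w_a+\Psi_\sigma$, which lies in $[0,1]$;
- the term $\epsilon|B\cap\{a,b\}|$;
- a term from the cutoff, of absolute value at most $1/(m\ln2)\le\epsilon$, which vanishes unless $|B\cap\{a,b\}|=1$.

The total lies in $[0,1+2\epsilon]$, so Lemma 7 applies.

Finally, split $\Psi_\sigma$ according to the colour $c=h(\lfloor t/2^\sigma\rfloor)$. This writes the sum in $\psi$ as a sum over $c$ of functions determined by $(a,b,h,g,s\bmod4m,c,\tau(c))$. There are at most $l^3R(W+1)\cdot4mM$ such functions. Together with the coordinates, they span $\mathcal G$. ∎

**Forming clusters.** Put $P=\lceil20l^2/\epsilon\rceil$, $A=12lP$ and $\Lambda=l^2A^{l-1}/\epsilon$. The space $\mathcal G$ for this $\Lambda$ has dimension $(l/\epsilon)^{O(1)}$.

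Fix $u,v$ with $r=d(u,v)>0$. Consider only the tokens with $u_j<v_j$, sorted by $u_j$. There are fewer than $l$ gaps between consecutive ones. So for some $T\in\{r,rA,\dots,rA^{l-1}\}$, no gap lies in $(T,AT]$. Cut at the gaps larger than $AT$.

Each token moves by at most $r\le T$. Hence every resulting cluster has $H_C\le lT$, and $\sum_Cr_C=r$. Discard the clusters with $r_C<\epsilon r/l$. The others, $C_1,\dots,C_q$ from left to right, satisfy $H_{C_i}\le\Lambda r_{C_i}$ and $\sum_ir_{C_i}\ge(1-\epsilon)r$. Lemma 12 provides functions $\psi_1,\dots,\psi_q$. If $q=1$, we use $\psi_1$. Assume from now on that $q\ge2$.

**Separating clusters.** Let the *leader* $a_i$ be a token of $C_i$ with least $u_j$. For $i<q$, define the separator $m_i(w)=(w_{a_i}+w_{a_{i+1}})/2$. Take a binary tree of depth at most $\lceil\log_2l\rceil$ with leaves $1,\dots,q$ in order. Label by $m_i$ the lowest common ancestor of leaves $i$ and $i+1$.

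Define $\rho_i(w)$ as the minimum, over the ancestors $m_{i'}$ of leaf $i$, of
$$m_{i'}(w)-w_{a_i}\quad\text{if }i'\ge i,\qquad\qquad w_{a_i}-m_{i'}(w)\quad\text{if }i'<i.$$
For **every** $w$, the open intervals
$$O_i(w)=\big(w_{a_i}-\rho_i(w),\ w_{a_i}+\rho_i(w)\big)$$
are pairwise disjoint, where $O_i(w)$ is empty if $\rho_i(w)\le0$. Indeed, any two lie on opposite sides of the separator at their lowest common ancestor.

We also have $\rho_i(u)>AT/2$ and $|\rho_i(v)-\rho_i(u)|\le r$. Choose a power of two $G_i$ with $3G_i\le\rho_i(u)<6G_i$. Then $G_i>lPT$, so $\rho_i(v)\in[2G_i,7G_i]$. Let $x_i$ be the largest multiple of $G_i/P$ not exceeding $u_{a_i}$. All $u_j$ and $v_j$ with $j\in C_i$ lie in $[x_i,x_i+2G_i/P]$. Write $x_i\in G_i(\mathbb Z+\nu_i/P)$ with $\nu_i\in\{0,\dots,P-1\}$.

**The witness.** Let $\chi_1$ be the trapezoid equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Let $\chi_2$ be the trapezoid equal to $1$ on $[2,8]$ and to $0$ outside $(1,16)$. Define
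$$\Phi_i(w)=\sum_{G\in G_i16^{\mathbb Z}}\ \sum_{x\in G(\mathbb Z+\nu_i/P)}\chi_1\Big(\frac{w_{a_i}-x}G\Big)\,\chi_2\Big(\frac{\rho_i(w)}G\Big)\,\Big[\psi_i\big(\operatorname{clip}_{G,x}w\big)-\psi_i(x\mathbf 1)\Big],$$
where $\operatorname{clip}_{G,x}$ projects every token onto the window $[x,x+2G/P]$. At each $w$, at most one product of cutoffs is nonzero, and its window is contained in $O_i(w)$. The bracket lies in $[0,4G/P]$. It follows that $0\le\Phi_i\le4\rho_i^+/P$ and that $\Phi_i$ is Lipschitz. Put
$$\phi(w)=\sum_i\Phi_i(w)+\frac\epsilon l\sum_iw_{a_i}.$$

At both $u$ and $v$, the cutoffs for $(G_i,x_i)$ equal $1$, and clipping does not change the tokens of $C_i$. Hence
$$\phi(v)-\phi(u)\ge(1-2\epsilon)(1-\epsilon)r\ge(1-3\epsilon)r.$$

Now differentiate $\phi$ along a move.

- A bracket has derivative in $[0,1+2\epsilon]$, which is zero unless the moving block lies in its window. Because the intervals $O_i(w)$ are disjoint, this contributes for at most one $i$.
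- A product of cutoffs has derivative at most $5/G$ in absolute value. These terms contribute at most $20l/P\le\epsilon/l$ in absolute value in total. They vanish unless the block contains a leader.
- If the block contains a leader, the last term of $\phi$ contributes between $\epsilon/l$ and $\epsilon$. Otherwise it contributes zero.

The derivative therefore lies in $[0,1+4\epsilon]$. By Lemma 7, $\phi$ is $(1+4\epsilon)$-admissible.

**Counting dimensions.** Once we fix $a_i$, the function $\rho_i$, the residue $\log_2G_i\bmod4$ and $\nu_i$, the function $\Phi_i$ depends linearly on $\psi_i\in\mathcal G$. The function $\rho_i$ is specified by $a_i$ and at most $\lceil\log_2l\rceil$ signed pairs of tokens. So all our witnesses lie in one space, of dimension at most
$$\Big(1+4lP\,(2l^2)^{\lceil\log_2l\rceil}\Big)\dim\mathcal G\le l^{\,2\log_2l}(l/\epsilon)^{O(1)}.$$
Lemma 6(2) gives distortion $(1+4\epsilon)/(1-3\epsilon)$. ∎

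### B.3 Proof of Theorem 4

Put $\bar\omega(x)=\sup_{s>0}\omega(sx)/s\in[0,\infty]$. This function is sublinear and lower semicontinuous, so it is the supremum of the linear functionals $\lambda\le\bar\omega$. Also $\bar\omega\ge\omega$.

Along a move, $F$ is differentiable almost everywhere. At such a time, let $x_h$ be the forward difference quotient with step $h$, and let $x$ be its limit. We have $\omega(hx_h)\le Dh$ and $\omega(-hx_h)=0$. Apply subadditivity to $\lfloor s/h\rfloor$ copies of each vector and let $h\to0$. By continuity, $\omega(sx)\le Ds$ and $\omega(-sx)=0$ for every $s>0$.

Thus $0\le\lambda(x)\le D$ for every linear $\lambda\le\bar\omega$. By Lemma 7, each $\lambda\circ F$ is $D$-admissible. Moreover,
$$\sup_\lambda\lambda\big(F(v)-F(u)\big)\ge\omega\big(F(v)-F(u)\big)\ge d(u,v).$$
These functions span a space of dimension at most $N$, so Lemma 6(2) applies. ∎

### B.4 Proof of Theorem 5

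**Lower bound.** In this paragraph and the next three, $d$ denotes IQE-sum. Restrict to the latents
$$w(t,\xi)_{ij}=j+t+\xi_{ij},\qquad t\in\{0,\dots,l-1\},\quad\xi\in\{0,1\}^{k\times l}.$$
Note that $w(t,\mathbf 1)=w(t+1,\mathbf 0)$ for $t<l-1$. At fixed $t$, the distance from $\xi$ to $\xi'$ is the number of bits that change from $0$ to $1$. Take $\mathcal F$ from Lemma 6 for this set. Let $\partial_e\phi(t,\xi)$ be the change in $\phi$ when bit $e$ goes from $0$ to $1$.

Draw $t$ uniformly, draw $p$ uniformly from $[0,1]$, and let $\xi$ have independent Bernoulli$(p)$ bits. The form $\mathcal E(\phi)=\mathbb E\sum_e(\partial_e\phi)^2$ is positive definite on $\mathcal F$, because the cubes form a connected graph and members of $\mathcal F$ vanish at the base point.

At fixed $t$, we have $\frac{\mathrm d}{\mathrm dp}\mathbb E_\xi\phi=\mathbb E_\xi\sum_e\partial_e\phi$. Integrate in $p$ and telescope in $t$. For $D$-admissible $\phi$, this gives
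$$\mathbb E\sum_e\partial_e\phi=\frac{\phi(w(l-1,\mathbf 1))-\phi(w(0,\mathbf 0))}l\le\frac{Dk(2l-1)}l\le2kD.$$
Since $0\le\partial_e\phi\le D$, it follows that $\mathcal E(\phi)\le2kD^2$.

Let $f$ be the vector formed by an $\mathcal E$-orthonormal basis of $\mathcal F$. Cauchy–Schwarz, applied to a witness, gives $d(u,v)^2\le2kD^2|f(v)-f(u)|^2$. Fix $t$ and $p$, and draw $\xi,\xi'$ independently. Their expected distance is $klp(1-p)$. The Efron–Stein inequality gives
$$\mathbb E\,|f(w(t,\xi))-f(w(t,\xi'))|^2\le2p(1-p)\,\mathbb E_\xi\sum_e|\partial_ef|^2.$$
With Jensen's inequality, we obtain $k^2l^2p(1-p)\le4kD^2\,\mathbb E_\xi\sum_e|\partial_ef|^2$. Averaging over $t$ and $p$ yields $k^2l^2/6\le4kD^2\dim\mathcal F$, which is the claimed bound.

**Upper bounds.** It suffices to treat one component. For an exact simulation, take $F(w)_{jt}=\mathbf 1[w_j>t]$ for $t=0,\dots,\Delta-1$, and $\|x|=\sum_t\max_j(x_{jt})^+$.

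For the last bound, assume $\epsilon\le1/4$ and let $W=\lceil\log_2(4l\Delta/\epsilon)\rceil$. Every nonzero distance lies in $[1,\Delta]$. Apply Lemma 11 to $C=\{j:u_j<v_j\}$, with $\lambda$ one of the at most $W+1$ powers of two in $[\epsilon/(4l),\Delta]$. The function
$$\phi(w)=\big|\{t\ge0:t<w_{j(t)}\}\big|$$
is $1$-admissible. All the tokens it uses move right, so it gains at least $(1-2\epsilon)d(u,v)$. It lies in the span of the functions
$$w\mapsto\big|\{t\in[0,w_j):h(\lfloor t/\lambda\rfloor)=c\}\big|,$$
indexed by $(j,\lambda,h,c)$. There are at most $l(W+1)RM=O(l^2W^2/\epsilon^3)$ of them. Apply Lemma 6(2) and rescale $\epsilon$. ∎
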